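# A short proof of the Yakowitz–Kollier theorem on random search with bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yakowitz and Kollier (1992) showed that a random search with resampling learns the essential minimum of a bounded function when the noise is bounded, centered, orthogonal in time, and i.i.d. at each test point. We give a shorter proof. Almost sure convergence of the average loss follows from a counting inequality and an elementary strong law. It needs no exponential bounds, and neither of the two extra growth conditions in the original theorem. We also prove the finite-time bound, slightly sharpened, with its constant $q$ defined as in the original proof. With $q$ as printed in the original statement, that bound is false.

*AMS Subject Classifications:* 62L05, 60F15.

*Key words:* Automatic learning; random search; forced sampling.

## 1. Background and aims

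One of the oldest recipes for learning from experience is to repeat the action with the best record, while reserving a vanishing fraction of the trials for the others. Robbins (1952) justified it for two actions by the strong law of large numbers. Cowan and Katehakis (2015) did so for finitely many actions, with arbitrarily slow forced sampling. In these settings all the sample averages are eventually accurate at once. When new actions keep arriving, the strong law no longer guarantees this.

Yakowitz and Kollier (1992) met this difficulty in designing a program to learn blackjack strategies. Their solution was to show that, with high probability, every average is accurate at every late resample time. This takes an exponential inequality, estimates of three error terms, and two growth conditions on the sampling schedule. We know of no other proof of their theorem. The recent analysis of a different noisy search by Zhou and Spall (2026) likewise rests on summable exponential bounds.

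Our observation is that *one* accurate average suffices. Once some average stays below a level $c$, no point is chosen voluntarily while its own average exceeds $c$. So no point can run up much observed loss in excess of $c$, however badly its true value has been estimated.

Several earlier ideas are close to this one. De Farias and Megiddo (2003) compare the overall observed average with the observed averages of finitely many experts. Bayati et al. (2020) and Jedor et al. (2021) bound the expected regret of greedy play by means of a good arm whose average never crosses a level. The cumulative excess over a level serves as a decision index in Tamatsukuri and Takahashi (2019). What we add is the pathwise inequality (2.8) for a growing set of points, and its use in place of uniform estimation.

Section 2 describes the algorithm, corrects the constant $q$, and proves the theorem. The main simplification is in the almost sure limits. Our proof of the finite-time bound is a trimmed version of the original. Section 3 extends the limits to bounded errors with finite-range correlation and vanishing drift.

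## 2. Learning by random search

### 2.1. The statistical setting

Let $f$ be a bounded measurable function on a Euclidean domain $D$. *Test points* $t(1),t(2),\ldots$ are drawn independently from a density $p$ on $D$. Write $f_{\min}$ for the essential infimum of $f$ with respect to $p$, and put

$$q(\eta)=P[f(t(1))\le f_{\min}+\eta].$$

At time $n$ the learner selects a test point $X(n)$ and observes

$$Y(n)=f(X(n))+W(n). \tag{2.1}$$

The noise assumptions are those of Yakowitz and Kollier, in the form in which their proof uses them.

- **(A1)** All noise values lie in a fixed interval of length $R>0$.
- **(A2)** Given $t(i)$, the successive noises observed at $t(i)$ are i.i.d. with mean zero.
- **(A3)** $E[W(j)W(n)]=0$ for $j\ne n$.

### 2.2. The search algorithm

#### 2.2.1. The schedule

Two nondecreasing unbounded integer sequences $\mathrm{NP}(n)$ and $N(n)$ are fixed in advance, with $\mathrm{NP}(0)=0$, $\mathrm{NP}(1)=N(1)=1$, and

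$$\mathrm{NP}(n)N(n)/n\to0. \tag{2.2}$$

Here $\mathrm{NP}(n)$ counts the test points in use at time $n$, so it rises by unit steps.

#### 2.2.2. The decision at time $n$

1. *New sample time.* If $\mathrm{NP}(n)>\mathrm{NP}(n-1)$, observe the new point $t(\mathrm{NP}(n))$.
2. *Retest time.* Otherwise, if some point in use has fewer than $N(n)$ observations, observe such a point.
3. *Resample time.* Otherwise, observe a point whose past observations have the least average.

Remark 2 discusses a one-step difference in timing in the original listing.

Each new sample or retest time up to $n$ supplies one of the first $N(n)$ observations at one of $\mathrm{NP}(n)$ points. By (2.2), all but $o(n)$ of the first $n$ times are therefore resample times. At a resample time $n$, every point in use has at least $N(n)$ observations. In particular, every test point is observed infinitely often.

### 2.3. An example concerning the constant $q$

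Let $M(n,\varepsilon)$ be the event that $n$ is a resample time and $f(X(n))>f_{\min}+\varepsilon$. The finite-time bound of Yakowitz and Kollier is

$$P[M(n,\varepsilon)]\le Q\,\mathrm{NP}(n)\,e^{-\alpha N(n)}+(1-q)^{\mathrm{NP}(n)}, \tag{2.3}$$

where $\alpha=(\varepsilon/(3R))^2$ and $Q=2/(1-e^{-\alpha})$. Their statement has $q=q(\varepsilon)$, whereas their proof has $q=q(\varepsilon/3)$. The following example, which is not needed later, shows that the first version is false.

Take $p$ uniform on $[0,1]$, $N(n)=\mathrm{NP}(n)=\lfloor n^{1/3}\rfloor$, $\varepsilon=1/2$ and $R=2$. Resolve all choices in favor of the smallest index. For $0\le\gamma<1/2$, let $f_\gamma$ equal $0$ on $[0,\gamma)$, $1/2$ on $[\gamma,1/2]$, and $1/2+\gamma$ on $(1/2,1]$. Let the $k$-th observation at $t(i)$ be the indicator of $U(i,k)<f_\gamma(t(i))$, where the $U(i,k)$ are further independent uniform variables on $[0,1]$. Each observation uses a fresh uniform variable, and (A1)–(A3) hold.

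For $\gamma>0$ we have $f_{\min}=0$ and $q(\varepsilon)=1/2$. The right side of (2.3) with $q=q(\varepsilon)$ is then a number $b(n)$ that does not depend on $\gamma$ and tends to $0$.

For $\gamma=0$ the observations are independent of the test points, so

$$P[n\text{ is a resample time and }X(n)>1/2]=\tfrac12P[n\text{ is a resample time}].$$

By the count in Section 2.2, we can fix an $n$ for which this exceeds $1/4$ and $b(n)<1/4$. The first $n$ steps under $f_\gamma$ and $f_0$ agree unless, for some $i,k\le n$, either $t(i)<\gamma$ or $U(i,k)\in[1/2,1/2+\gamma)$. This exception has probability at most $(n+n^2)\gamma$. Hence $P[M(n,\varepsilon)]>1/4>b(n)$ for small $\gamma>0$.

### 2.4. The convergence theorem

**Theorem.** *Let $f$ be bounded and measurable, assume* (A1)–(A3), *and run the algorithm of Section 2.2.*

(a) *If $0<\eta<\varepsilon$ and $\beta=(\varepsilon-\eta)^2/(2R^2)$, then for every $n$,*

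$$P[M(n,\varepsilon)]\le \mathrm{NP}(n)\,\frac{e^{-\beta N(n)}}{1-e^{-\beta}}+(1-q(\eta))^{\mathrm{NP}(n)}. \tag{2.4}$$

*In particular,* (2.3) *holds with $q=q(\varepsilon/3)$, and even with $q=q(\varepsilon/2)$.*

(b) *Almost surely,*

$$\frac1n\sum_{j=1}^nY(j)\to f_{\min}\qquad\text{and}\qquad\frac1n\sum_{j=1}^nf(X(j))\to f_{\min}. \tag{2.5}$$

**Proof.** Each part uses one classical fact about sums $S_k=Z_1+\cdots+Z_k$. We include the usual proofs.

(a) If the $Z_j$ are independent, have mean zero, and lie in an interval of length $R$, then for $\delta>0$ (Hoeffding (1963)),

$$P[S_k\ge k\delta]\le e^{-2k\delta^2/R^2}. \tag{2.6}$$

Indeed, the second derivative of $\log Ee^{\lambda Z_j}$ is the variance of a law on that interval, so it is at most $R^2/4$. Thus $Ee^{\lambda S_k}\le e^{k\lambda^2R^2/8}$, and Markov's inequality with $\lambda=4\delta/R^2$ gives (2.6).

Put $\delta=(\varepsilon-\eta)/2$ and $c=f_{\min}+\eta+\delta$. Call a test point *good* if its $f$-value is at most $c-\delta=f_{\min}+\eta$, and *bad* if its $f$-value exceeds $c+\delta=f_{\min}+\varepsilon$. Call it *misleading* if, for some $k\ge N(n)$, the average of its first $k$ observations is above $c$ although it is good, or at most $c$ although it is bad. Condition on the point and apply (2.6) to its noises or their negatives. The point is then seen to be misleading with probability at most $\sum_{k\ge N(n)}e^{-\beta k}$.

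Suppose that at a resample time $n$ some point in use is good and none is misleading. Then the least average is at most $c$, so the chosen point is not bad. No point in use is good with probability $(1-q(\eta))^{\mathrm{NP}(n)}$, and a union bound gives (2.4). For $\eta\le\varepsilon/2$ we have $\beta\ge\alpha$, which gives (2.3).

(b) If the $Z_j$ are uniformly bounded and $ES_k^2=O(k)$, then

$$S_k/k\to0\quad\text{almost surely}. \tag{2.7}$$

Indeed, $E\sum_r(S_{r^2}/r^2)^2<\infty$, so $S_{r^2}/r^2\to0$ almost surely, and $S_k-S_{r^2}=O(r)$ for $r^2\le k<(r+1)^2$. (This is Rajchman's argument; see Chung (1974, Theorem 5.1.2).) By (A2), the noise therefore averages to zero at each test point. By (A3), it also averages to zero over all times.

Fix $c>f_{\min}$, and let $B$ bound $|Y(j)-c|$ for all $j$. Almost surely some test point has $f$-value less than $c$, and its average stays below $c$ from some random time $n_0$ on. So at every resample time after $n_0$, the chosen point has average below $c$.

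Let $A_i(n)$ be the sum of $Y(j)-c$ over the times $j\le n$ at which $t(i)$ was observed. We claim that

$$A_i(n)\le B\max\{n_0,N(n)\},\qquad 1\le i\le\mathrm{NP}(n). \tag{2.8}$$

Consider the last of those times. If it is a resample time after $n_0$, the sum was negative before its last term was added, so $A_i(n)\le B$. Otherwise that time is at most $n_0$, or is a new sample or retest time, and the sum has at most $\max\{n_0,N(n)\}$ terms. This proves (2.8).

Summing over $i$ and using (2.2),

$$\frac1n\sum_{j=1}^nY(j)\le c+\frac{B\,\mathrm{NP}(n)\max\{n_0,N(n)\}}{n}\longrightarrow c.$$

Let $c$ decrease to $f_{\min}$ along a sequence. Almost surely, the first average in (2.5) has upper limit at most $f_{\min}$. The second is never less than $f_{\min}$, because almost surely $f(t(i))\ge f_{\min}$ for all $i$. Their difference is the average noise, which tends to zero. Hence both converge to $f_{\min}$. □

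**Remark 1.** The original theorem asserts (2.5) under the further conditions $N(n)>(2/\alpha)\log n$ and $\mathrm{NP}(n)<n^{1/2}$. Part (b) uses neither. Under those conditions the original proof also shows that, almost surely, $M(n,\varepsilon)$ occurs only finitely often. This too follows from the proof of (a), with $\eta=\varepsilon/3$. A good point eventually appears, and the probabilities that some point in use is misleading at time $n$ are summable.

**Remark 2.** Section 2.2 follows the original proof in guaranteeing $N(n)$ observations per point at a resample time $n$. The original listing checks the counts before advancing the clock, so read literally it uses the threshold $N(n-1)$. That is our algorithm with a shifted schedule, where $N(0)=1$. For it, part (b) and the example are unchanged, and part (a) holds with $N(n-1)$ in place of $N(n)$. Since $\beta=2\alpha$ when $\eta=\varepsilon/3$, the bound (2.3) with $q=q(\varepsilon/3)$ still holds as written whenever $N(n)\le2N(n-1)$. This includes every schedule in which $N$ rises by unit steps.

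## 3. Dependent and drifting observations

In their blackjack application, Yakowitz and Kollier face two departures from the model of Section 2.1. Hands dealt between shuffles are dependent, and the expected loss at one state changes as other states are learned. The proof of (b) accommodates errors of the following related form.

**Proposition.** *Run the algorithm of Section 2.2 on observations $Y(n)=f(X(n))+W(n)+e(n)$. Suppose that $f$, $W$ and $e$ are uniformly bounded and that $e(n)\to0$ almost surely. Suppose also that, for some fixed $m$, terms more than $m$ places apart are orthogonal, both in the sequence $W(1),W(2),\ldots$ and in its subsequence at each test point. Then* (2.5) *holds almost surely.*

**Proof.** Each of these noise sequences has $ES_k^2=O(k)$, so it averages to zero by (2.7). The terms $e(n)$ average to zero along every subsequence. Thus the errors $Y(n)-f(X(n))$ are bounded and almost surely average to zero, both over all times and at each test point. The proof of (b) uses nothing else about them. □

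This proposition concerns long-run averages only. It does not address the separate blackjack proposition of Yakowitz and Kollier, which concerns individual decisions.
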